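# Circuit Thresholds for Bicriteria Approximation of Linear Chance Constraints under Finite Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(\sigma,\gamma)$-bicriteria algorithm for a chance constrained program may exceed the risk level by a factor $\sigma$ and the optimal cost by a factor $\gamma$. Constant factors are known for covering problems. We study linear programs with finitely many scenarios, nonnegative variables and costs, and constraint matrices of arbitrary sign. We attach to the matrix two integers $h$ and $r$, which count uncertain rows in its circuits, and give a polynomial time $(\sigma,\gamma)$-algorithm whenever $\sigma\ge h$ and $r/\sigma+1/\gamma\le1$. Assuming the Small Set Expansion Hypothesis, every other constant pair is NP-hard. This lower bound holds for every family of matrices closed under block-diagonal replication, when right-hand sides and nonnegative costs are unrestricted.

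Two further results assume only P $\ne$ NP: such a family admits constant factors if and only if $h$ and $r$ are bounded, and the known trade-off $\gamma=\sigma/(\sigma-1)$ for covering is optimal. We also determine which families defined by the numbers of positive and negative entries per row admit constant factors. For example, the covering guarantee survives deterministic capacity, ramping and precedence constraints, all met exactly.

## 1 Introduction

This paper concerns chance constrained linear programs

$$v^*=\min_{x\in\mathbb R^n_+}\left\{c^\top x:\ Dx\ge d,\ \ \mathbb P\{Ux\ge\tilde b\}\ge1-\epsilon\right\},\tag{1}$$

where $\epsilon\in(0,1)$ is the risk level. The rows of $D$ are called *deterministic* and those of $U$ *uncertain*. Throughout,

- (a) $\tilde b$ takes explicitly listed values $b^1,\dots,b^N$, called scenarios, with probabilities $p_1,\dots,p_N$;
- (b) the data are rational, except that an entry of $b^i$ may be $-\infty$, meaning that the row is absent from scenario $i$; and
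- (c) $c\ge0$.

By (b), scenario systems $A^ix\ge b^i$ with different matrices fit (1): stack all their rows into $U$.

The *risk* of a point is the probability of the scenarios it violates. For rational $\sigma,\gamma\ge1$, a *$(\sigma,\gamma)$-solution* is a point $x\ge0$ with $Dx\ge d$, risk at most $\sigma\epsilon$ and cost at most $\gamma v^*$. An algorithm is required to find one whenever (1) is feasible.

Xie and Ahmed [21] obtained $(\sigma,\sigma/(\sigma-1))$-solutions for covering problems, whose constraint data are nonnegative, by scaling the optimum of a relaxation. Ahmed and Xie [2] refined the ratio for equiprobable scenarios. The lower bounds in these papers concern either a single criterion or that particular algorithm. Later work includes improved convex approximations [6, 12]; see [15] for a survey. Two questions arise from [2]. Can a stronger relaxation, rounded in any way, improve the trade-off for covering? And which problems beyond covering admit a bicriteria guarantee?

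We answer both for problem classes defined by their matrices. A family $\mathcal M$ of pairs $(D,U)$ is *closed under replication* if it contains $(I\otimes D,I\otimes U)$, for identity matrices $I$ of every size, whenever it contains $(D,U)$. Let $\mathrm{CCP}(\mathcal M)$ consist of all instances (1) with $(D,U)\in\mathcal M$, with arbitrary right-hand sides and nonnegative costs. In Section 2 we define two parameters $h$ and $r$ of $\mathcal M$. Our results concern the condition

$$\sigma\ge h\qquad\text{and}\qquad\frac r\sigma+\frac1\gamma\le1.\tag{2}$$

1. If (2) holds, a $(\sigma,\gamma)$-solution can be found in polynomial time. One algorithm serves all matrices, and it need not know $h$ or $r$ (Theorem 2).
2. If $\mathcal M$ is closed under replication and (2) fails, finding a $(\sigma,\gamma)$-solution is NP-hard under the Small Set Expansion Hypothesis (Theorem 4).
3. Assuming only P $\ne$ NP, such a family admits constant ratios exactly when $h$ and $r$ are finite (Theorem 5). For covering, no polynomial time algorithm beats $\gamma=\sigma/(\sigma-1)$ (Theorem 7).
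4. Among families defined by the numbers of positive and negative entries per row, the nontrivial ones with finite parameters fall into five types. For all the others, even an almost polynomial violation ratio is NP-hard (Theorem 8).

Our relaxation adapts the nonanticipative formulation of [1] to groups of scenarios. Small infeasible subsystems have been used before for approximation [3] and for cuts [7, 20], and $h$ expresses that idea. The new ingredients are the parameter $r$, which controls the cost, and a reduction that turns any single circuit into a matching lower bound. The classification is in the spirit of those for Boolean constraint satisfaction [13]. Other borrowed tools are credited where they are used.

*Notation:* We write $[N]=\{1,\dots,N\}$ and $y(G)=\sum_{i\in G}y_i$. The vector $e^i$ is the $i$-th unit vector. Inequalities, maxima and positive parts $(\cdot)_+$ of vectors are componentwise. The *density* of a subset of a finite set is its relative size.

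## 2 Circuits and relaxations

### 2.1 Circuits

Let $A\in\mathbb Q^{m\times n}$ consist of the rows of $D$ followed by those of $U$.

**Definition 1** *A circuit of $(D,U)$ is a nonzero vector $u\in\mathbb R^m_+$ such that $(u,A^\top u)$ has inclusion-minimal support among the nonzero vectors of the subspace $\{(u',A^\top u'):u'\in\mathbb R^m\}$. Its order is the number of uncertain rows in the support of $u$. It is a feasibility circuit if $A^\top u\le0$, and a cost circuit otherwise.*

*Let $h$ be the largest order of a feasibility circuit and $r$ the largest order of a cost circuit, with $\max\emptyset=0$. For a family $\mathcal M$, take suprema over its members.*

A circuit of a block-diagonal matrix lies in one block, so closing a family under replication changes neither parameter. If $A\ge0$, every circuit is supported on one row. Covering problems therefore have $h\le1$ and $r\le1$.

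**Theorem 1** [19] *Every vector of a linear subspace is a sum of support-minimal nonzero vectors of that subspace, such that each nonzero entry of a summand has the sign of the corresponding entry of the sum.*

For rational data, such a decomposition can be computed in polynomial time by linear algebra. In our setting, every $u\ge0$ is a sum of circuits $u^k$ with

$$(A^\top u)_+=\sum_k(A^\top u^k)_+.\tag{3}$$

**Lemma 1** *Let $u$ be a circuit with support $R$, and let $J=\{j:(A^\top u)_j=0\}$. The columns of the submatrix $A_{R,J}$ span the hyperplane $u^\perp\subset\mathbb R^R$.*

*Proof:* Suppose $u'$ is supported on $R$ and $A^\top u'$ vanishes on $J$. Subtract a multiple of $u$ from $u'$ so that one coordinate in $R$ vanishes. By minimality of the support of $(u,A^\top u)$, the result is zero. Hence $u$ spans the left null space of $A_{R,J}$. $\square$

In particular, every circuit can be scaled to an integer vector of polynomial encoding length.

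For $G\subseteq[N]$, define

$$b(G)=\Big(d,\ \max_{i\in G}b^i\Big),\qquad X(G)=\{x\ge0:Ax\ge b(G)\}.$$

An empty maximum is $-\infty$, and rows with right-hand side $-\infty$ are always omitted. The next lemma is the basis of the algorithm.

**Lemma 2** *Let $T\subseteq[N]$ and $w\in\mathbb R^n_+$. Suppose that*

- *(i) $X(G)\ne\emptyset$ for every $G\subseteq T$ with $|G|\le h$, and*
- *(ii) $X(G)$ contains a point $x\le w$ for every $G\subseteq T$ with $|G|\le r$.*

*Then $X(T)$ contains a point $x\le w$.*

*Proof:* Otherwise Farkas' lemma gives $u\ge0$, supported on the rows that are present, with

$$u^\top b(T)>\max_{0\le x\le w}u^\top Ax=(A^\top u)_+^\top w.$$

By (3), we may take $u$ to be a circuit. For each uncertain row in its support, choose a scenario of $T$ attaining the maximum in $b(T)$. The chosen scenarios form a set $G$, of size at most the order of $u$, with

$$u^\top b(G)>(A^\top u)_+^\top w.\tag{4}$$

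If $u$ is a feasibility circuit, then $X(G)=\emptyset$, contradicting (i). If it is a cost circuit, then (4) contradicts (ii). $\square$

### 2.2 A relaxation over groups of scenarios

Let $y_i$ represent the violation of scenario $i$. Consider the linear program

$$\min_{x,y,w,t\ge0}\left\{c^\top x:\ \begin{array}{ll}\sum_{i\in[N]}p_iy_i\le\epsilon,\\[2pt] w^G\le x,\quad Aw^G\ge t_G\,b(G),\quad t_G\ge1-y(G)&\forall G\subseteq[N],\ |G|\le\sigma\end{array}\right\},\tag{5}$$

where the groups include $G=\emptyset$. For fixed $\sigma$, it has polynomial size.

Its optimal value is at most $v^*$. To see this, let $x$ be optimal for (1) and let $y$ indicate the scenarios it violates. Take $(w^G,t_G)=(x,1)$ if $y(G)=0$, and $(w^G,t_G)=(0,0)$ otherwise.

## 3 Bicriteria approximation

### 3.1 The algorithm and its analysis

When $A$ has negative entries, scaling a point can destroy feasibility. We therefore use the scaled point only as an upper bound, and look for a solution below it.

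**Algorithm 1:** Relax-Scale-Repair$(\sigma,\gamma)$

1. Solve (5), obtaining $(\hat x,\hat y,\hat w,\hat t)$.
2. Set $T=\{i\in[N]:\hat y_i<1/\sigma\}$.
3. By linear programming, find and output $\bar x\in X(T)$ with $\bar x\le\gamma\hat x$.

**Theorem 2** *If (1) is feasible and the parameters of $(D,U)$ satisfy (2), then Algorithm 1 returns a $(\sigma,\gamma)$-solution. For fixed $\sigma$, it runs in polynomial time.*

*Proof:* We apply Lemma 2 with $w=\gamma\hat x$. Condition (2) gives $h,r\le\sigma$, so all the groups needed occur in (5).

If $G\subseteq T$ and $|G|\le h$, then $\hat y(G)<1$. Thus $\hat t_G>0$ and $\hat w^G/\hat t_G\in X(G)$.

If $G\subseteq T$ and $|G|\le r$, then $\hat t_G\ge1-r/\sigma\ge1/\gamma$. Thus $\hat w^G/\hat t_G$ is a point of $X(G)$ below $\gamma\hat x$.

Step 3 therefore succeeds. The risk of $\bar x$ is at most

$$\sum_{i\notin T}p_i\le\sigma\sum_ip_i\hat y_i\le\sigma\epsilon.$$

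Since $c\ge0$, its cost is at most $\gamma c^\top\hat x\le\gamma v^*$. $\square$

For equiprobable scenarios and $\sigma\epsilon<1$, Step 2 may instead discard the $\lfloor\sigma\epsilon N\rfloor$ scenarios with the largest $\hat y_i$. The remaining values are at most $\epsilon N/(1+\lfloor\sigma\epsilon N\rfloor)<1/\sigma$. The same proof then gives the cost ratio

$$\frac{1+\lfloor\sigma\epsilon N\rfloor}{1+\lfloor\sigma\epsilon N\rfloor-r\epsilon N},$$

which for $r=1$ is the ratio in [2, Theorem 7].

**Example 1** If $A$ is block diagonal with at most $k$ columns per block, Lemma 1 gives $h\le k+1$ and $r\le k$. We obtain $(\sigma,\sigma/(\sigma-k))$-solutions for all $\sigma\ge k+1$, whatever the number of blocks and the signs of the data.

### 3.2 A cutting plane version

The exponential dependence of the running time on $\sigma$ can be removed by the round-or-cut method of [5].

**Proposition 1** *Under the assumptions of Theorem 2, a $(\sigma,\gamma)$-solution can be found in polynomial time even when $\sigma$ and $\gamma$ are part of the input.*

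*Proof:* For a circuit $u$ and a set $G$ such that $b(G)$ is finite on the support of $u$ and $u^\top b(G)>0$, consider the inequality

$$(A^\top u)_+^\top x\ge u^\top b(G)\,\big(1-y(G)\big).\tag{6}$$

It holds for any feasible point of (1) and its violation indicator $y$. Indeed, either $x\in X(G)$ and $y(G)=0$, or the right side is nonpositive. After scaling $u$, the inequality has polynomial encoding length.

For a number $V$, let $Q_V$ be defined by all inequalities (6) together with

$$x,y\ge0,\qquad\sum_ip_iy_i\le\epsilon,\qquad c^\top x\le V.$$

Given a point satisfying these last constraints, run Steps 2 and 3 on it. If Step 3 fails, the proof of Lemma 2 finds, in polynomial time, a circuit $u$ and a set $G\subseteq T$ satisfying (4) with $w=\gamma x$. Then (6) is violated, because $1-y(G)>0$ for a feasibility circuit and $1-y(G)\ge1/\gamma$ for a cost circuit.

Run the ellipsoid method for nonemptiness of $Q_V$ [11], stopping as soon as Step 3 succeeds. Write $f(T)=\min\{c^\top x:x\in X(T)\}$. In polynomial time we either find a set $T$ of probability at least $1-\sigma\epsilon$ with $f(T)\le\gamma V$, or prove that $Q_V=\emptyset$ and hence $v^*>V$.

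The number $v^*$ and all finite values $f(T)/\gamma$ are rationals of polynomial encoding length. Polynomially many bisection steps on $V$ therefore give such a set $T$ with $f(T)\le\gamma v^*$. $\square$

## 4 Inapproximability

### 4.1 Instances built from one circuit

Fix a circuit of order $q\ge1$. Suppose we are given a set $\Omega$ of scenarios, a set $\Lambda$ of *blocks*, and subsets $B_{\lambda,1},\dots,B_{\lambda,q}\subseteq\Omega$ for each $\lambda\in\Lambda$. A set $S\subseteq\Omega$ *activates* block $\lambda$ if it meets all $q$ of these subsets.

**Lemma 3** *Using one copy of $(D,U)$ per block, one can construct in polynomial time finite right-hand sides and costs $c\ge0$ such that, for every $S\subseteq\Omega$:*

- *(i) for a cost circuit, $\min\{c^\top x:x\in X(S)\}$ is the number of blocks that $S$ activates;*
- *(ii) for a feasibility circuit, $c=0$, and $X(S)\ne\emptyset$ if and only if $S$ activates no block.*

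*Proof:* We first treat one block. Let $u,R,J$ be as in Lemma 1. Put $g=A^\top u$ and $c=g_+$, and let $\rho_1,\dots,\rho_q$ be the uncertain rows in $R$. Choose $\bar b\in\mathbb Q^R$ with $u^\top\bar b=1$.

By Lemma 1, there are vectors $x^1,\dots,x^q$ supported on $J$ with

$$A_Rx^j=\bar b-e^{\rho_j}/u_{\rho_j}.$$

For a cost circuit, also choose $k$ with $g_k>0$. Since $\bar b-A_Re^k/g_k\in u^\perp$, there is $x^0$ with $A_Rx^0=\bar b$ and $x^0-e^k/g_k$ supported on $J$.

Add a common vector $\bar w$, supported on $J$, to all these points to make them nonnegative. Replace $\bar b$ by $\bar b+A_R\bar w$, which preserves $u^\top\bar b=1$. Now:

- For $j\in[q]$, the point $x^j$ has cost $0$ and satisfies every row of $A_Rx\ge\bar b$ except $\rho_j$.
- For a cost circuit, $x^0$ has cost $1$ and satisfies all these rows.
- Any $x\ge0$ satisfying all these rows has $c^\top x\ge g^\top x\ge u^\top\bar b=1$. For a feasibility circuit, no such $x$ exists.

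In each block, give the deterministic rows in $R$ their values from $\bar b$. Give row $\rho_j$ of block $\lambda$ the value $\bar b_{\rho_j}$ in the scenarios of $B_{\lambda,j}$. Set every other right-hand side to a constant low enough for all the points above to satisfy it. The blocks share no variables, so (i) and (ii) follow. $\square$

Two of our reductions assign probabilities in the same way. Suppose $\sigma\epsilon<1$ and $0<\alpha<1/\sigma$. Choose a rational $\beta$ with

$$\sigma\epsilon<\beta<\min\{1,\epsilon/\alpha\},\qquad\text{and put}\quad\theta=1-\sigma\epsilon/\beta>0.\tag{7}$$

Spread probability $\beta$ uniformly over $\Omega$, and give the rest to an *idle* scenario that belongs to no set $B_{\lambda,j}$. Violating slightly more than an $\alpha$-fraction of $\Omega$ is then within the risk level. On the other hand, any point of risk at most $\sigma\epsilon$ satisfies a subset of $\Omega$ of density at least $\theta$. The scenarios can be made equiprobable by duplication.

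### 4.2 The exact threshold

The Small Set Expansion Hypothesis (SSEH) [17] states that for every $\eta>0$ there is $\mu>0$ for which the following is NP-hard: distinguish regular graphs having a vertex set of density $\mu$ and edge expansion at most $\eta$ from those in which every set of density $\mu$ has expansion at least $1-\eta$. We use it only through the following result of Manurangsi.

**Theorem 3** [16] *Assume SSEH. For every $\delta>0$, it is NP-hard to distinguish the following cases for a hypergraph $(V,E)$.*

- *Yes: $V$ has a bisection $(V_0,V_1)$ in which each side contains at least $(1/2-\delta)|E|$ edges.*
- *No: every set of at most $|V|/2$ vertices contains at most $\delta|E|$ edges.*

Call two tuples $\omega,\omega'\in E^K$ *adjacent* if $\omega_k\cap\omega'_k\ne\emptyset$ for all $k\in[K]$.

**Lemma 4** *In the No case, if $S,S'\subseteq E^K$ both have density greater than $K\delta$, then some element of $S$ is adjacent to some element of $S'$.*

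*Proof:* For $K=1$, the edges of each set cover more than half of $V$, so an edge of $S$ meets an edge of $S'$.

For $K>1$, consider the first coordinates whose fiber in $S$ has density greater than $(K-1)\delta$. They have density greater than $\delta$, and the same holds for $S'$. Choose two such first coordinates that intersect, one for each set, and apply induction to their fibers. $\square$

The reduction below lets the hidden bisection select one position in a tuple. A related selection device appears in [17]. Cyclic shifts then ensure that the $q$ rows of a circuit are released on disjoint sets of blocks, which produces the term $r/\sigma$ in (2).

**Theorem 4** *Assume SSEH. Let $\mathcal M$ be closed under replication, and let $\sigma,\gamma\ge1$ be constants violating (2). For every fixed rational $\epsilon\in(0,1/\sigma)$, finding a $(\sigma,\gamma)$-solution for $\mathrm{CCP}(\mathcal M)$ is NP-hard. This holds even with equiprobable scenarios and finite right-hand sides.*

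*Proof:* Since (2) fails, some member of $\mathcal M$ has a circuit of one of the following two kinds.

*Case 1: a cost circuit of order $q$ with $q/\sigma+1/\gamma>1$.* Choose positive integers $a,s$ such that $\alpha=a/s$ satisfies

$$\alpha<1/\sigma,\qquad q\alpha\le1,\qquad\gamma(1-q\alpha)<1.$$

One can take $\alpha=1/q$ if $q>\sigma$, and $\alpha$ slightly below $1/\sigma$ otherwise. Take $\beta,\theta$ from (7), and choose $\eta\in(0,\theta)$ with

$$\beta(\alpha+\eta)\le\epsilon,\qquad\gamma(1-q\alpha+\eta)<1-\eta.\tag{8}$$

Choose $\ell$ with $s^2(2/3)^\ell\le\eta/2$. Put $K=s\ell$ and $\delta=\eta/(4qK)$, and note that $\delta<1/6$. All these numbers are constants.

Given a hypergraph from Theorem 3, let $\Omega=\Lambda=E^K$. Regard a tuple as $s$ consecutive *words*, each consisting of $\ell$ edges. Let $\tau$ shift the words cyclically to the left by $a$ places. Apply Lemma 3 with

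$$B_{\omega,j}=\{\omega'\in\Omega:\ \omega'\text{ is adjacent to }\tau^{j-1}\omega\},\qquad j\in[q],$$

and assign probabilities as in (7).

Suppose the hypergraph is a Yes instance. Color an edge $0$ or $1$ if it lies inside $V_0$ or $V_1$, respectively. Call a tuple *regular* if all its edges are colored and its $s$ words have distinct color strings. At most a $2\delta$-fraction of the edges are uncolored, and each color has density at most $1/2+\delta\le2/3$. The irregular tuples therefore have density at most

$$2K\delta+s^2(2/3)^\ell\le\eta.$$

The *leader* of a regular tuple is the position of its lexicographically largest color string. By symmetry, the leader of a uniformly random regular tuple is uniform on $[s]$.

Let $S$ consist of the regular tuples whose leader exceeds $a$. Its density is at least $1-\alpha-\eta$. By (8), satisfying $S$ and the idle scenario gives risk at most $\epsilon$.

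Consider a regular block $\omega$ whose leader lies in $\{(j-1)a+1,\dots,ja\}$ for some $j\in[q]$. The leader of $\tau^{j-1}\omega$ is at most $a$. Adjacent regular tuples have the same colors, and hence the same leader. Thus $B_{\omega,j}\cap S=\emptyset$, and $\omega$ is not activated. Such blocks have density at least $q\alpha-\eta$, so Lemma 3 gives

$$v^*\le(1-q\alpha+\eta)|\Lambda|.\tag{9}$$

Now suppose the hypergraph is a No instance. Let $x\ge0$ satisfy the deterministic rows and have risk at most $\sigma\epsilon$. The set $S\subseteq\Omega$ of scenarios it satisfies has density at least $\theta>K\delta$. By Lemma 4, the tuples with no neighbor in $S$ have density at most $K\delta$. Each power of $\tau$ is a bijection, so $S$ activates all but a fraction $qK\delta\le\eta$ of the blocks. Hence

$$c^\top x\ge(1-\eta)|\Lambda|.\tag{10}$$

By (8), (9) and (10), a $(\sigma,\gamma)$-solution distinguishes the two cases.

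*Case 2: a feasibility circuit of order $q>\sigma$.* Use the same construction with $a=1$ and $s=q$, except that now $B_{\omega,1}=\{\omega\}$.

In the Yes case, define $S$ as before. A block $\omega\notin S$ is not activated, because $B_{\omega,1}\cap S=\emptyset$. A block $\omega\in S$ has a leader $j\ge2$, and then $B_{\omega,j}\cap S=\emptyset$. Thus (1) is feasible.

In the No case, let $S$ have density at least $\theta$. All but an $\eta$-fraction of the tuples $\omega$ satisfy $B_{\omega,j}\cap S\ne\emptyset$ for every $j\ge2$. Since $\eta<\theta$, one of these tuples belongs to $S$, and that block is activated. Hence no point satisfies the deterministic rows with risk at most $\sigma\epsilon$. Running the algorithm for its polynomial time bound and checking its output distinguishes the two cases. $\square$

Case 2 corresponds to the factor-$q$ hardness of vertex cover in $q$-uniform hypergraphs, which Khot and Regev [14] derived from the Unique Games Conjecture. Theorems 2 and 4 give our main result.

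**Corollary 1** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Let $\mathcal M$ be closed under replication, and fix $\sigma,\gamma\ge1$. Then $\mathrm{CCP}(\mathcal M)$ has a polynomial time $(\sigma,\gamma)$-algorithm if and only if (2) holds.*

### 4.3 Constant ratios without SSEH

SSEH is not needed to decide whether constant ratios exist.

**Theorem 5** *Let $\mathcal M$ be closed under replication, and let $\epsilon$ be part of the input. If $\sigma<\max\{h,r\}-1$, finding a $(\sigma,\gamma)$-solution for $\mathrm{CCP}(\mathcal M)$ is NP-hard for every $\gamma$. Consequently, unless $\mathrm P=\mathrm{NP}$, constant ratios are achievable in polynomial time if and only if $h$ and $r$ are finite.*

*Proof:* There is a circuit of order $q>\sigma+1$, so $q\ge3$. Vertex cover in $q$-uniform hypergraphs is NP-hard to approximate within any constant below $q-1$ [8].

Given such a hypergraph on $N$ vertices, use its vertices as equiprobable scenarios and its edges as blocks. Let $B_{\lambda,j}$ consist of the $j$-th vertex of edge $\lambda$. By Lemma 3, a set of scenarios can be satisfied at cost zero exactly when its complement is a vertex cover.

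If $k$ is the minimum size of a cover and $\epsilon=k/N$, then $v^*=0$. The scenarios violated by a $(\sigma,\gamma)$-solution therefore form a cover of size at most $\sigma k$. Trying every $k\in[N-1]$ and keeping the smallest cover found gives a $\sigma$-approximation.

The last assertion follows from this and Theorem 2. $\square$

### 4.4 Covering problems

For covering, the exact threshold also follows from P $\ne$ NP. We reduce from Label Cover. An instance consists of a biregular bipartite graph with sides $V,W$ and a map $\pi_{vw}:[L]\to[R]$ for each edge $vw$. A labeling satisfies an edge if its map sends the label of $v$ to the label of $w$.

**Theorem 6** [4, 10, 18] *For every $\zeta>0$ there are $L,R$ for which it is NP-hard to distinguish satisfiable Label Cover instances from those in which no labeling satisfies more than a $\zeta$-fraction of the edges.*

As in Feige's reduction for maximum coverage [10], we index the objects to be covered by functions on the labels.

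**Theorem 7** *Fix $\sigma,\gamma\ge1$ with $1/\sigma+1/\gamma>1$, and a rational $\epsilon\in(0,1/\sigma)$. Finding a $(\sigma,\gamma)$-solution is NP-hard even when there are no deterministic rows and all entries of $U$ and of the $b^i$ are $0$ or $1$.*

*Proof:* Choose a positive rational $\alpha=a/s<1/\sigma$ with $\gamma(1-\alpha)<1$. Take $\beta,\theta$ from (7), and choose $\eta>0$ with $(1-\eta)/(1-\alpha+\eta)>\gamma$. Choose constants $K,\zeta$ with

$$\frac1{K\theta^2}+\frac{2\sqrt\zeta}{\eta\theta}\le\eta.\tag{11}$$

For a function $f:[R]\to[s]$, let $\chi_f(l)=1$ if $f(l)>a$, and $\chi_f(l)=0$ otherwise. For uniformly random $f$, these values are independent and have mean $1-\alpha$.

Introduce a variable $x_{\mathbf v,\mathbf l}$ of cost $|V|^{-K}$ for each $\mathbf v\in V^K$ and $\mathbf l\in[L]^K$. Let $\Omega$ consist of all pairs $(w,f)$ with $w\in W$. Assign probabilities as in (7), with an idle scenario that imposes nothing. Scenario $(w,f)$ requires

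$$\sum_{\mathbf l}\chi_f\big(\pi_{v_kw}(l_k)\big)\,x_{\mathbf v,\mathbf l}\ge1\qquad\text{for all }\mathbf v\in V^K,\ k\in[K]\text{ with }v_k\text{ adjacent to }w.\tag{12}$$

The rows of the other scenarios have right-hand side zero in this scenario.

If a labeling satisfies every edge, set $x_{\mathbf v,\mathbf l}=1$ when $\mathbf l$ lists the labels of $\mathbf v$, and set all other variables to zero. This point costs $1$ and violates an $\alpha$-fraction of $\Omega$. Hence $v^*\le1$.

Now suppose no labeling satisfies more than a $\zeta$-fraction of the edges. Let $x\ge0$ have risk at most $\sigma\epsilon$, and let $g_w(f)$ indicate that it satisfies scenario $(w,f)$. With all expectations uniform, and $w\sim v$ ranging over the neighbors of $v$, define

$$\phi_w(l)=\mathbb E_f\big[g_w(f)(\chi_f(l)-1+\alpha)\big],$$

$$\mu_v=\mathbb E_{w\sim v}\mathbb E_f\,g_w(f),\qquad\kappa_v=\max_{l\in[L]}\mathbb E_{w\sim v}\big|\phi_w(\pi_{vw}(l))\big|.$$

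Biregularity gives $\mathbb E_v\mu_v\ge\theta$.

The functions $f\mapsto\chi_f(l)-1+\alpha$ are orthogonal and have norm at most one. By Bessel's inequality, $\sum_l\phi_w(l)^2\le1$. Label each $w$ randomly, choosing $l$ with probability at least $\phi_w(l)^2$, and give each $v$ a label attaining $\kappa_v$. By the Cauchy–Schwarz inequality, the expected fraction of satisfied edges is at least $(\mathbb E_v\kappa_v)^2$. Thus $\mathbb E_v\kappa_v\le\sqrt\zeta$.

For a tuple $\mathbf v$, let $\bar\mu$ and $\bar\kappa$ be the averages of $\mu_{v_k}$ and $\kappa_{v_k}$ over $k$. Multiply (12) by $g_w(f)$ and average over $k$, $w\sim v_k$ and $f$. This gives

$$\bar\mu\le\big((1-\alpha)\bar\mu+\bar\kappa\big)\sum_{\mathbf l}x_{\mathbf v,\mathbf l}.$$

By the inequalities of Chebyshev and Markov, together with (11), all but an $\eta$-fraction of the tuples have $\bar\mu\ge\theta/2$ and $\bar\kappa\le\eta\theta/2$. For these tuples, $\sum_{\mathbf l}x_{\mathbf v,\mathbf l}\ge1/(1-\alpha+\eta)$. Therefore

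$$c^\top x\ge\frac{1-\eta}{1-\alpha+\eta}>\gamma,$$

and a $(\sigma,\gamma)$-solution distinguishes the two cases. $\square$

Thus, unless P $=$ NP, no efficiently solvable relaxation combined with an efficient rounding improves the constant ratios of [21].

## 5 Sign classes

A row has *type* $(k,l)$ if it has $k$ positive and $l$ negative entries. A *sign class* is specified by down-closed sets $\mathcal U\subseteq\mathcal D\subseteq\mathbb Z_+^2$. It consists of all pairs $(D,U)$ whose deterministic rows have types in $\mathcal D$ and whose uncertain rows have types in $\mathcal U$. Every sign class is closed under replication. Rows with $l=0$ are covering rows, and rows with $k=0$ are packing rows.

### 5.1 Computing the parameters

A *pattern tree* is an oriented tree whose nodes are marked deterministic or uncertain. The pair (out-degree, in-degree) of each node must lie in $\mathcal D$ or $\mathcal U$, respectively. The tree is *open* if some node still meets this condition when its out-degree is increased by one.

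**Lemma 5** *For a sign class, $h$ is the supremum of the number of uncertain nodes in a pattern tree. The parameter $r$ is the same supremum over open pattern trees.*

*Proof:* Given a pattern tree, take its node-arc incidence matrix, with $+1$ at tails and $-1$ at heads. For a single node, take a zero column. The all-ones vector is a feasibility circuit. If the tree is open, append a unit column at a node that makes it open. The all-ones vector is then a cost circuit.

Conversely, let $u,R,J$ be as in Lemma 1, and multiply each row $\rho\in R$ by $u_\rho$. The columns in $J$, restricted to $R$, now span the vectors whose coordinates sum to zero. Choose $|R|-1$ independent columns.

Each chosen column is a combination of vectors $e^\rho-e^{\rho'}$, where the column is positive at $\rho$ and negative at $\rho'$. By multilinearity of a nonzero maximal minor, we can replace each column by one such vector and keep independence. The corresponding arcs $\rho\to\rho'$ form a spanning tree on $R$.

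Distinct arcs come from distinct columns, so the degrees of each node are bounded by the type of its row. This is therefore a pattern tree. If $u$ is a cost circuit, some column outside $J$ has a positive entry in $R$, so the tree is open. $\square$

### 5.2 The classification

**Theorem 8** *The following sign classes, where $q\ge2$, have the parameters shown.*

| Class | Deterministic rows | Uncertain rows | $h$ | $r$ |
|---|---|---|---|---|
| A | at most one negative entry | covering | 1 | 1 |
| B | at most one positive entry | packing | 1 | 0 |
| C$_q$ | $k,l\le1$, or covering with at most $q$ terms | upper bounds, or covering with at most $q-1$ terms | $q$ | $q-1$ |
| D$_q$ | $k,l\le1$, or packing with at most $q$ terms | lower bounds, or packing with at most $q-1$ terms | $q$ | 1 |
| E | at most two nonzero entries | upper and lower bounds | 2 | 1 |

*Suppose a sign class allows a nonzero uncertain row and is contained in none of these classes. Then $h=\infty$. Moreover, for every $\delta\in(0,1)$, it is NP-hard to achieve violation ratio $2^{(\log\nu)^{1-\delta}}$ on its instances of size $\nu$, with $\epsilon$ part of the input, even when $c=0$.*

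*Proof:* We first verify the table using Lemma 5. A tree with all in-degrees at most one has exactly one node of in-degree zero. This gives class A.

Reversing arcs gives $h=1$ for class B. In that class a tree is open only if its unique node of out-degree zero is deterministic, so $r=0$.

In class C$_q$, a tree consists of a root with directed paths leaving it. Only the root and the ends of the paths can be uncertain, which gives $h=q$. In an open tree, either the root has a spare outgoing slot or some path has a deterministic end. Hence $r=q-1$.

Reversal gives $h=q$ for class D$_q$. An open tree in that class is a single directed path in which only the first node can be uncertain, so $r=1$.

In class E, the underlying trees are paths and only their ends can be uncertain. An open tree has at most one uncertain node.

Next consider a class with $h<\infty$ that allows a nonzero uncertain row. Directed paths show that $(1,1)\notin\mathcal U$. Reversing all arcs preserves $h$ and permutes the listed classes, so we may assume $(1,0)\in\mathcal U$.

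Every incoming slot of a node can now be filled by an uncertain leaf. Stars show that $l$ is bounded on $\mathcal D$, and binary trees show that $(1,2)\notin\mathcal D$. If $(0,2)\notin\mathcal D$ and $(0,1)\notin\mathcal U$, the class is contained in A.

Otherwise every outgoing slot can also be filled by a subtree containing an uncertain node. Use either an uncertain leaf of type $(0,1)$, or a node of type $(0,2)$ with an uncertain leaf attached. It follows in the same way that $k$ is bounded on $\mathcal D$ and $(2,1)\notin\mathcal D$. The only possible type with both signs is thus the deterministic type $(1,1)$. If $(0,2)\notin\mathcal D$, the class is contained in some C$_q$. If $(2,0)\notin\mathcal D$, it is contained in some D$_q$.

In the remaining case both $(2,0)$ and $(0,2)$ are available. Any two slots can then be connected, directly or through one node of these types. Nodes with three slots could be chained, with an uncertain subtree on each spare slot. Uncertain nodes with two slots could also be chained. Both would make $h$ infinite, so the class is contained in E.

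Every excluded case above supplies, for each $q$, an explicit pattern tree with $O(q)$ nodes and at least $q$ uncertain nodes. For an unlisted class we can therefore construct feasibility circuits of order at least $q$ in time polynomial in $q$.

Dinur and Safra [9] proved that, for every $\delta\in(0,1)$, it is NP-hard to approximate within $2^{(\log\nu)^{1-\delta}}$ the minimum number of true variables satisfying a formula of size $\nu$ of the form

$$\bigwedge_\lambda\ \bigvee_j\ \bigwedge_{i\in B_{\lambda,j}}y_i.$$

Repeat terms so that the length of each disjunction equals the order of one of our circuits. A set of true variables satisfies the formula exactly when its complement activates no block. Apply Lemma 3 and try every $\epsilon=k/N$, as in Theorem 5. The polynomial increase in size is absorbed by adjusting $\delta$. $\square$

**Example 2** Class A contains covering chance constraints together with deterministic capacities $x_j\le\bar x_j$, ramping limits $|x_j-x_{j+1}|\le\Delta_j$ and precedence constraints $x_j\ge x_k+\Delta_{jk}$. For every $\sigma>1$, Algorithm 1 returns a $(\sigma,\sigma/(\sigma-1))$-solution that meets all the deterministic constraints exactly. By Theorem 7, this is optimal unless P $=$ NP.

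Here a relaxation stronger than the natural one is necessary. Minimize $x_2$ subject to $x_1\le1-\epsilon$, with every scenario requiring $x_1+x_2\ge1$. The natural relaxation $x_1+x_2\ge1-y_i$ has value zero, while every solution of risk less than one costs at least $\epsilon$.

## 6 Some future research directions

The exact threshold for general families rests on SSEH, which enters only through Theorem 3. An unconditional proof of that gap would remove the hypothesis from Corollary 1.

Our classification also leaves right-hand sides unrestricted, and restrictions on them can make a class easier. For example, if $d=0$ and the uncertain rows are covering, scaling preserves the deterministic rows for every $D$. A classification that accounts for such restrictions remains open.

Algorithm 1 does not need to know $h$ and $r$, but computing or approximating them for a given matrix would predict its performance in advance. Finally, Lemma 2 depends on linear programming duality. It would be useful to identify the parameters that replace $h$ and $r$ when some variables are integer.
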